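\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Cs}{C^{\#}}

\begin{document}
\begin{frontmatter}

\title{Posterior consistency and convergence rates of the empirical checkerboard Bernstein copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical checkerboard Bernstein copula of Lu and Ghosh is a smooth, genuine copula whose polynomial degrees are selected from an empirical Bayes posterior. Its consistency theorem averages over the prior of the degrees, and therefore does not cover the estimator that is computed. In this paper we prove that the posterior and the posterior mode estimator are strongly uniformly consistent for every copula in every dimension. We also determine which degrees are selected. In dimension $d\ge3$ they are of order $n/\ln n$ unless the copula is singular, and they are asymptotic to $3n/(2\ln n)$ for every absolutely continuous copula. The error is then $O(\sqrt{\ln n/n})$ almost surely, against $O(n^{-1/6}/\ln n)$ under the prior, and both rates are attained. For bivariate copulas with a positive Lipschitz density the error is $O(\sqrt{\ln\ln n/n})$. Under smoothness conditions we obtain a functional central limit theorem for the data-driven estimator in all dimensions.
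\end{abstract}

\end{frontmatter}

\section{Introduction}

Copulas separate the dependence in a random vector from its marginal behavior. If a cumulative distribution function $F$ on $\mathbb{R}^d$ has continuous margins $F_1,\ldots,F_d$, Sklar's theorem gives a unique copula $C$ with $F=C(F_1,\ldots,F_d)$. We consider the estimation of $C$ from $n$ independent observations.

The empirical Bernstein copula \cite{SS,JSV} is a smooth nonparametric estimator, but it is a genuine copula only if its degrees divide $n$ \cite{SST}, and the degrees have to be chosen. Lu and Ghosh \cite{LG} address both difficulties. Their empirical checkerboard Bernstein copula (ECBC) $\Cs_{m,n}$ is a copula for all degrees $m=(m_1,\ldots,m_d)$. They give each $m_j$ a prior concentrated between $n^{1/3}$ and $n^{2/3}$ and estimate it by its marginal posterior mode $\hat m_j$. The method is applied to conditional copulas in \cite{LG2}.

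Theorem 1 of \cite{LG} states that $E\|\Cs_{m,n}-C\|\to0$ almost surely (a.s.), where $\|\cdot\|$ is the supremum norm and $E$ integrates $m$ over its \emph{prior}. As those authors point out, this is not posterior consistency. Nor does it transfer directly to the posterior. A bounded degree costs only about $n^{1/3}$ in log prior probability, whereas log likelihoods can differ by order $n$. Moreover, the likelihood evaluates a density estimate at the very points from which it was built.

Other asymptotic results assume a bound on the amount of smoothing. Segers et al.\ \cite{SST} prove weak convergence of the empirical Bernstein copula process for deterministic degrees at least proportional to $n$. Choudhury et al.\ \cite{CDG} obtain rates and weak convergence for bivariate checkerboard estimators on deterministic grids. Kojadinovic and Yi \cite{KY} and Kojadinovic \cite{Ko} allow data-dependent smoothing whose spread is assumed to decrease at a given rate; see also \cite{KM}. For the ECBC, such a bound is precisely what is missing. Classical work on likelihood-based smoothing \cite{CGW,Hall} concerns leave-one-out criteria and presupposes a density. We know of no earlier consistency result for the ECBC with its selected degrees.

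We prove the following for both the posterior expected error and the error of $\Cs_{\hat m,n}$.
\begin{enumerate}
\item[(i)] They tend to zero a.s.\ for every $d\ge2$ and every copula, singular or not (Theorem \ref{t:cons}).
\item[(ii)] If $d\ge3$ and $C$ has a nonzero absolutely continuous component, they are $O(\sqrt{\ln n/n})$ a.s., without any smoothness. If $C$ has a density, then $\hat m_j\sim3n/(2\ln n)$, whatever that density is (Theorem \ref{t:high}). The rate is sharp, while the sharp rate for the quantity studied in \cite{LG} is $n^{-1/6}/\ln n$ (Proposition \ref{p:sharp}).
\item[(iii)] If $d=2$ and $C$ has a positive Lipschitz density, they are $O(\sqrt{\ln\ln n/n})$ a.s.\ (Theorem \ref{t:two}).
\end{enumerate}
For smooth copulas it follows that $\sqrt n(\Cs_{\hat m,n}-C)$ has the same Gaussian limit as the empirical copula process (Corollary \ref{c:clt}).

The covering argument in Lemma \ref{l:comp} and the first step in the proof of Theorem \ref{t:cons} adapt ideas from distribution-free regression, due to Stone \cite{Stone} and to Devroye and Wagner \cite{DW}. The bivariate case uses the matching theorem of Leighton and Shor, in the form given in \cite{GS}.

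Section \ref{s:model} describes the model and proves consistency. Section \ref{s:rates} treats the selected degrees, rates and weak convergence. Section \ref{s:ill} gives two illustrations, and Section \ref{s:conc} lists what remains open.

\section{The Empirical Bayes Copula Model and Its Posterior}\label{s:model}

Let $(X_{i1},\ldots,X_{id})$, $i\ge1$, be i.i.d.\ with continuous margins and copula $C$. We identify a copula with its probability measure. Put $\xi_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$, let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$, and let $U_i=(R_{i1},\ldots,R_{id})/(n+1)$. The empirical checkerboard copula $\Cs_n$ spreads mass $1/n$ uniformly on each cube
\[
Q_i=\prod_{j=1}^d\big[(R_{ij}-1)/n,\;R_{ij}/n\big),
\]
and $U_i\in Q_i$. By the law of the iterated logarithm for empirical distribution functions (see the proof of Theorem 1 in \cite{LG}),
\begin{equation}\label{e:lil}
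\|\Cs_n-C\|+\max_{i\le n}|U_i-\xi_i|=O\big(\sqrt{\ln\ln n/n}\big)\quad\text{a.s.}
\end{equation}

Write $b_{N,k}(u)=\binom Nk u^k(1-u)^{N-k}$. Let $B^{(j)}_k$ be the Bernstein operator of degree $k$ in the $j$th variable, and $B_m=B^{(1)}_{m_1}\cdots B^{(d)}_{m_d}$. The ECBC is $\Cs_{m,n}=B_m(\Cs_n)$. Its density is
\[
c^{\#}_{m,n}(u)=\int\kappa_m(u,v)\,d\Cs_n(v),\qquad
\kappa_m(u,v)=\prod_j m_j\,b_{m_j-1,\lfloor m_jv_j\rfloor}(u_j).
\]
The kernel $\kappa_m$ integrates to one in each argument, and a factor with $m_j=1$ equals one. We use the same notation for any number of coordinates. Let $\kappa_m[i,l]$ be the mean of $\kappa_m(U_i,\cdot)$ over $Q_l$, and put
\[
f_i(m)=c^{\#}_{m,n}(U_i)=\frac1n\sum_{l=1}^n\kappa_m[i,l].
\]

In \cite{LG} the degrees are a priori independent, with $m_j\mid\alpha_j\sim Poisson(n^{\alpha_j})+1$ and $\alpha_j\sim Unif(1/3,2/3)$. Denote the resulting probability mass function of $m_j$ by $\pi_n$. Given latent i.i.d.\ vectors $V_i\sim\Cs_n$, the $U_{ij}$ are modeled as independent $Beta(L_{ij}+1,m_j-L_{ij})$ variables, where $L_{ij}=\lfloor m_jV_{ij}\rfloor$. Integrating out the $V_i$ gives the likelihood $\prod_if_i(m)$. With the notation $\av{y_i}=n^{-1}\sum_{i=1}^ny_i$, the posterior is
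\[
\Pi_n(m)\propto e^{n\Psi_n(m)},\qquad
\Psi_n(m)=\ell_n(m)+\frac1n\sum_{j=1}^d\ln\pi_n(m_j),\qquad
\ell_n(m)=\av{\ln f_i(m)}.
\]
It is proper because $f_i(m)\le\prod_jm_j$. Let $\hat m_j$ be any mode of the $j$th margin of $\Pi_n$. We study the two errors together through
\[
\En=\sum_m\Pi_n(m)\,\|\Cs_{m,n}-C\|+\|\Cs_{\hat m,n}-C\|.
\]

\begin{theorem}\label{t:cons}
For every $d\ge2$ and every copula $C$, $\En\to0$ a.s.
\end{theorem}

The proof needs three deterministic lemmas. Below, $A$ is a constant that depends only on $d$ and may change from line to line. For scalar $u$ and $m$ put
\[
\theta(u)=\arcsin\sqrt u,\qquad h_m(u)=\frac{m}{1+\sqrt{mu(1-u)}}\ge\frac23\sqrt m,
\]
and for vectors put $h_m(u)=\prod_jh_{m_j}(u_j)$. The identity $u-v=\sin(\theta(u)-\theta(v))\sin(\theta(u)+\theta(v))$ gives
\begin{equation}\label{e:theta}
|u-v|\le|\theta(u)-\theta(v)|\le\tfrac\pi2\sqrt{|u-v|}.
\end{equation}

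\begin{lemma}\label{l:ker}
There is an absolute constant $a\in(0,1/4]$ such that, for scalar $m\ge1$, $u\in(0,1)$, $v\in[0,1)$ and $\Delta=|\theta(u)-\theta(v)|$,
\[
\kappa_m(u,v)\le Ah_m(u)e^{-2am\Delta^2},\qquad\text{and}\qquad
\kappa_m(u,v)\ge ah_m(u)\ \text{ if }\sqrt m\,\Delta\le a.
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Otherwise let $N=m-1$, $k=\lfloor mv\rfloor$ and $t=k/N$. Then $|t-v|\le1/m$, so $\sqrt m|\theta(t)-\theta(v)|\le\pi/2$. Let $D(t,u)$ be the Kullback--Leibler divergence of $Bernoulli(t)$ from $Bernoulli(u)$. We have $b_{N,k}(u)=b_{N,k}(t)e^{-ND(t,u)}$. By Stirling's formula, $\kappa_m(u,v)$ therefore lies within constant factors of $h_m(t)e^{-ND(t,u)}$. Since $\sqrt{u(1-u)}=\frac12\sin2\theta(u)$, both $h_m(t)/h_m(u)$ and its reciprocal are at most $1+\sqrt m|\theta(u)-\theta(t)|$. By Jensen's inequality,
\[
D(t,u)\ge-2\ln\cos(\theta(u)-\theta(t))\ge(\theta(u)-\theta(t))^2,
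\]
and the upper bound follows.

For the lower bound it suffices to bound $ND(t,u)$ when $\sqrt m\Delta\le1/4$. If $mu\le1/4$, then $\sqrt{mv}\le3/4$, so $t=0$ and $ND(t,u)=-N\ln(1-u)\le1/2$. The case $m(1-u)\le1/4$ is symmetric. Otherwise $mu(1-u)\ge1/8$, and
\[
|u-t|\le\Delta\big(2\sqrt{u(1-u)}+\Delta\big)+1/m\le A\sqrt{u(1-u)/m}.
\]
Hence $D(t,u)\le(u-t)^2/\{u(1-u)\}\le A/m$.
\end{proof}

The next lemma shows in particular that raising degrees, by any amount, lowers $\ell_n$ by at most a constant. Put $\bar\kappa_m(u,v)=h_m(u)\exp\{-a\sum_jm_j(\theta(u_j)-\theta(v_j))^2\}$.

\begin{lemma}\label{l:comp}
Suppose that $\max_jm'_j\le(a/\pi)^2n$. Then $\kappa_{m'}[i,i]\ge a^dh_{m'}(U_i)$, and for all $m$ and $v$,
\[
\av{\frac{\bar\kappa_m(U_i,v)}{f_i(m')}}+\av{\frac{f_i(m)}{f_i(m')}}\le A\prod_{j=1}^d\max\Big(1,\frac{m_j}{m'_j}\Big).
\]
\end{lemma}

\begin{proof}
Cut the $j$th axis into intervals of $\theta$-length $a/(2\sqrt{m_j'})$, the last possibly shorter, and form product cells. If $U_i$ and $U_l$ share a cell and $v'\in Q_l$, then $\sqrt{m_j'}|\theta(U_{ij})-\theta(v'_j)|\le a$ by \eqref{e:theta}. Hence $\kappa_{m'}[i,l]\ge a^dh_{m'}(U_i)$. Thus $nf_i(m')$ is at least $a^dh_{m'}(U_i)$ times the number of points in the cell of $U_i$, and the first average is at most
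\[
a^{-d}\sum_{\text{cells}}\ \sup_{u\in\text{cell}}\frac{\bar\kappa_m(u,v)}{h_{m'}(u)}.
\]
This sum factorizes over the coordinates. With $\rho=m_j/m_j'$ we have $h_{m_j}/h_{m_j'}\le\max(\rho,\sqrt\rho)$, and the suprema of the Gaussian factor sum to at most $A(1+\rho^{-1/2})$. The product of these two bounds is at most $A\max(1,\rho)$. For the second average, use $\kappa_m\le A\bar\kappa_m$ and integrate with respect to $d\Cs_n(v)$.
\end{proof}

Next put $\lambda=n^{2/3}$ and $m_*=\lfloor n/\ln n\rfloor$. For large $n$ and all $k\ge0$,
\begin{equation}\label{e:prior}
\frac{e^{-\lambda}(\lambda-1)^k}{k!\,\lambda\ln n}\le\pi_n(k+1)\le\frac{\lambda^k}{k!},
\end{equation}
where the lower bound comes from the $\alpha$ with $n^\alpha\in[\lambda-1,\lambda]$. By Stirling's formula, for each fixed $K$ and large $n$,
\begin{equation}\label{e:prior2}
-\frac{\ln\pi_n(k)}n=\frac k{3m_*}+o(1)\ \text{ uniformly in }k\le Km_*,\qquad
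-\frac{\ln\pi_n(k)}n\ge\frac k{4m_*}\ \text{ for }k>m_*.
\end{equation}

\begin{lemma}\label{l:loc}
There is a constant $K=K(d)\ge2$ such that, for large $n$, the set
\[
\Mn=\big\{m:\ \max_jm_j\le Km_*,\ \ \Psi_n(m)\ge\max\Psi_n-n^{-1/2}\big\}
\]
has posterior probability at least $1-e^{-\sqrt n/2}$. Moreover, each $\hat m_j$ is the $j$th entry of some element of $\Mn$.
\end{lemma}

\begin{proof}
Let $t=\max_jm_j/m_*>1$ and $m_j'=\min(m_j,m_*)$. Jensen's inequality, Lemma \ref{l:comp} and \eqref{e:prior2} give
\[
\Psi_n(m)-\Psi_n(m')\le A+d\ln t-t/4.
\]
Choose $K\ge2$ so that this is at most $-t/8$ for $t>K$. For such $m$ we get $\Pi_n(m)\le n^{-\max_jm_j/8}$, and these bounds sum to at most $e^{-n/8}$. The remaining points outside $\Mn$ have total mass at most $n^de^{-\sqrt n}$. Finally, a marginal mode has marginal probability at least $1/(2Km_*)>e^{-\sqrt n/2}$, which gives the last claim.
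\end{proof}

The vector $\hat m$ need not itself belong to $\Mn$, so we bound the bias one coordinate at a time. Let $\beta_j(k)=\|B_k^{(j)}C-C\|$. Since $C$ is 1-Lipschitz in each variable, $\beta_j(k)\le1/(2\sqrt k)$. Bernstein operators are contractions, so $\|B_mC-C\|\le\sum_j\beta_j(m_j)$. Lemma \ref{l:loc} now gives
\begin{equation}\label{e:master}
\En\le2\|\Cs_n-C\|+2\sum_{j=1}^d\max_{m\in\Mn}\beta_j(m_j)+e^{-\sqrt n/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:cons}]
We show that a degree can stay bounded only if $C$ is linear in the corresponding variable.

For a nonempty $J\subset\{1,\ldots,d\}$, split $\xi_i=(x_i,w_i)$ and $m=(q,r)$ into the coordinates in $J$ and those outside $J$. Let $P$ be the law of $w_1$ and $\nu_w$ the conditional law of $x_1$ given $w_1=w$. Define
\[
g_q(x,w)=\int\kappa_q(x,v)\,\nu_w(dv),\qquad
W_{il}=\frac{\kappa_{(1,r)}[i,l]}{nf_i(1,r)},\qquad
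G_i(q)=\frac{f_i(q,r)}{f_i(1,r)}=\sum_lW_{il}\,\kappa_{(q,1)}[i,l].
\]
A scalar in place of $q$ or $r$ denotes a constant vector. If $J$ contains all coordinates, then $W_{il}=1/n$ and conditions on $r$ are void. The weights depend only on $r$ and $w_1,\ldots,w_n$. For $\max_jr_j\le Km_*$ and large $n$, Lemmas \ref{l:ker} and \ref{l:comp} give
\begin{equation}\label{e:W}
\sum_lW_{il}=1,\qquad\sum_iW_{il}\le A,\qquad W_{il}\le AW_{ii}.
\end{equation}
For fixed $q$ and large $n$ they also give
\begin{equation}\label{e:G}
(2a/3)^d\,W_{ii}\prod_{j\in J}\sqrt{q_j}\le G_i(q)\le\prod_{j\in J}q_j,\qquad\av{1/G_i(q)}\le A,
\end{equation}
where $A$ does not depend on $q$.

\emph{Step 1: local averages.} We claim that a.s., for all $J$ and $q$, and along every subsequence and every choice of $r=r_n$ with $\max_jr_j\le Km_*$, $\min_jr_j\to\infty$ and $\av{W_{ii}}\to0$,
\begin{equation}\label{e:NW}
\av{|G_i(q)-g_q(\xi_i)|}\to0.
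\end{equation}
The kernel $\kappa_q(x,v)$ is a finite sum of polynomials in $x$ times indicators $1_D(v)$ of grid cells $D$. By \eqref{e:lil} and the Glivenko--Cantelli theorem, $1_D(v_J)=1_D(x_l)$ throughout $Q_l$ for all but $o(n)$ indices $l$. By \eqref{e:W} the exceptional indices contribute $o(1)$. It is thus enough to prove, with $\varphi(w)=\nu_w(D)$, that
\[
Z=\av{\Big|\sum_lW_{il}\{1_D(x_l)-\varphi(w_l)\}\Big|}\to0,\qquad
Z'=\av{\sum_lW_{il}|\varphi(w_l)-\varphi(w_i)|}\to0.
\]
Fix $r$ and condition on $w_1,\ldots,w_n$. The mean of $Z$ is at most $\av{(\sum_lW_{il}^2)^{1/2}}\le A\av{W_{ii}}^{1/2}$, and changing one $x_l$ changes $Z$ by at most $A/n$. By McDiarmid's inequality, $Z$ exceeds its conditional mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/A}$. A union bound over at most $n^d$ values of $r$ and the Borel--Cantelli lemma give $Z\to0$.

For $Z'$, choose a continuous $\psi$ with $\int|\varphi-\psi|\,dP\le\epsilon$. By \eqref{e:W} and the strong law, replacing $\varphi$ by $\psi$ changes $Z'$ by at most $A\epsilon+o(1)$. For each $\delta>0$ and large $n$, \eqref{e:lil}, \eqref{e:theta} and Lemmas \ref{l:ker} and \ref{l:comp} yield
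\[
\av{\sum_lW_{il}\,1\{|w_l-w_i|_\infty>\delta\}}\le A\exp\big(-a\delta^2\min_jr_j/4\big)\to0.
\]
Uniform continuity of $\psi$ now gives $\limsup Z'\le A\epsilon$. Only countably many $J$, $q$, $D$ and $\psi$ are needed, so the claim follows.

\emph{Step 2: the diagonal weights vanish.} Fix a sample sequence for which the claim holds, and for which the empirical law of the $g_q(\xi_i)$ converges weakly to the law of $g_q(\xi_1)$ for all $J$ and $q$. Suppose that the sum in \eqref{e:master} does not tend to zero. Along a subsequence there are then $m\in\Mn$ with $\beta_{j_0}(m_{j_0})$ bounded away from zero, for some $j_0$. Along a further subsequence, $m=(q,r)$ with $q$ constant and $\min_jr_j\to\infty$, where $J$ contains $j_0$.

Compare $m$ with $(M,r)$ for a fixed integer $M$. By \eqref{e:prior2} and the definition of $\Mn$,
\begin{equation}\label{e:opt}
\limsup\av{\ln G_i(M)-\ln G_i(q)}\le0.
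\end{equation}
By \eqref{e:G}, the negative part of $\ln G_i(M)$ has average at most $A$. Therefore
\[
\limsup\av{\ln^+\big\{(2a/3)^d\sqrt M\,W_{ii}\big\}}\le\limsup\av{\ln^+G_i(M)}\le A+\sum_{j\in J}\ln q_j.
\]
The right side does not depend on $M$. Letting $M\to\infty$ shows that the proportion of indices with $W_{ii}\ge\epsilon$ tends to zero for each $\epsilon>0$. Hence $\av{W_{ii}}\to0$, and \eqref{e:NW} applies to $q$ and to every $M$.

\emph{Step 3: the limiting inequality.} Truncate $G_i$ from below at $\epsilon$, use $\ln^+(\epsilon/G_i)\le\epsilon/G_i$ together with \eqref{e:G}, and let $\epsilon\to0$. From \eqref{e:NW} and \eqref{e:opt} we obtain $\int g_M^{-1}dC\le A$ and $\int\ln g_M\,dC\le\int\ln g_q\,dC$. By Jensen's inequality,
\begin{equation}\label{e:aff}
\int(g_q/g_M)^{1/2}\,dC\ge1\qquad\text{for all }M.
\end{equation}
The integrands are bounded in $L^2(C)$, hence uniformly integrable.

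Let $C=\gamma(x,w)\,dx\,P(dw)+C_s$ be the Lebesgue decomposition with respect to $dx\,P(dw)$. We have $g_M(x,w)\ge\int\kappa_M(x,v)\gamma(v,w)\,dv$. The right side tends to $\gamma$ in $L^1(dx\,dP)$, because these operators are $L^1$ contractions that converge to the identity on continuous functions.

The measure $C_s$ is carried by a set whose $w$-sections are Lebesgue null. A singular measure has infinite symmetric derivative almost everywhere with respect to itself \cite[Theorem 7.15]{Rudin}. For interior $x$, Lemma \ref{l:ker} bounds $\kappa_M(x,\cdot)$ below by a multiple of $M^{|J|/2}$ on a ball about $x$ of radius proportional to $M^{-1/2}$. Hence $g_M\to\infty$ $C_s$-almost everywhere. Letting $M\to\infty$ in \eqref{e:aff} gives
\[
\iint(g_q\gamma)^{1/2}\,dx\,dP\ge1.
\]
Since $\iint g_q\,dx\,dP=1$ and $\iint\gamma\,dx\,dP\le1$, equality holds in the Cauchy--Schwarz inequality. Thus $C_s=0$ and $\gamma=g_q$.

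For $P$-almost every $w$, the function $\sigma=\gamma(\cdot,w)-1$ then has integral zero and satisfies $\sigma(x)=\int\kappa_q(x,v)\sigma(v)\,dv$. As $\kappa_q>0$ for interior $x$, a nonzero $\sigma$ would satisfy $|\sigma(x)|<\int\kappa_q(x,v)|\sigma(v)|\,dv$. Integration in $x$ rules this out. So $\gamma=1$, the copula $C$ is linear in $u_{j_0}$, and $\beta_{j_0}\equiv0$. This contradiction, with \eqref{e:lil} and \eqref{e:master}, proves the theorem.
\end{proof}

\section{Selected Tuning Parameters and Rates of Convergence}\label{s:rates}

By Lemma \ref{l:loc}, a bound on the entries of all $m\in\Mn$ holds for $\hat m$, and also holds with posterior probability at least $1-e^{-\sqrt n/2}$.

\subsection{Dimensions $d\ge3$}

\begin{theorem}\label{t:high}
Let $d\ge3$ and suppose that $C$ is not singular with respect to Lebesgue measure. There is $c_0=c_0(C)>0$ such that a.s., for large $n$, $c_0m_*\le m_j\le Km_*$ for all $m\in\Mn$ and all $j$. Consequently
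\[
\En=O\big(\sqrt{\ln n/n}\big)\quad\text{a.s.}
\]
If $C$ is absolutely continuous, then
\[
\max_{m\in\Mn}\max_j\Big|\frac{m_j\ln n}n-\frac32\Big|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $\gamma$ be the density of the absolutely continuous part of $C$, and let $S$ be a Lebesgue null set carrying the singular part. For integers $L\ge3$ put
\[
\Gamma_L=\{u\in[1/L,1-1/L]^d\setminus S:\ \gamma(u)\le L\}.
\]
Let $s_i(m)=\kappa_m[i,i]/n$ be the contribution of observation $i$ to its own likelihood. Throughout the proof $\max_jm_j\le Km_*$. If $\xi_i\in\Gamma_L$, Lemmas \ref{l:ker} and \ref{l:comp} show that, up to factors depending on $L$ and $d$,
\begin{equation}\label{e:self}
s_i(m)\asymp n^{-1}\prod_j\sqrt{m_j}.
\end{equation}

We first bound the contribution of the other observations. Since $m_j\ln\ln n/n\to0$, Lemma \ref{l:ker}, \eqref{e:lil} and \eqref{e:theta} give, for $\xi_i\in\Gamma_L$,
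\[
\kappa_m[i,l]\le A_L\,\phi_m(\xi_i-\xi_l),\qquad\phi_m(y)=\prod_j\sqrt{m_j}\,e^{-am_jy_j^2}.
\]
Rounding each $m_j$ in $\phi_m$ down to a power of two only changes $A_L$. Let $Y_n$ be the sum of $1_{\Gamma_L}(\xi_i)\phi_m(\xi_i-\xi_l)$ over all distinct $i,l\le n$ and all $m$ whose entries are powers of two not exceeding $n$. Integrating first over $\xi_i$ shows that each term has mean at most $L(\pi/a)^{d/2}$. Hence $EY_n=O(n^2\ln^dn)$. As $Y_n$ is nondecreasing, Markov's inequality and the Borel--Cantelli lemma along $n=2^k$ give $Y_n=o(n^{9/4})$ a.s. So a.s., for every $L$ and uniformly in $m$,
\begin{equation}\label{e:off}
\#\{i:\ \xi_i\in\Gamma_L,\ f_i(m)>s_i(m)+n^{1/4}\}=o(n).
\end{equation}

Fix $L$ with $3\eta:=C(\Gamma_L)>0$. Let $m\in\Mn$ and $m_j'=\max(m_j,m_*)$. By \eqref{e:prior2}, $\ell_n(m')-\ell_n(m)\le d/3+o(1)$. Lemma \ref{l:comp} bounds the average negative part of $\ln\{f_i(m')/f_i(m)\}$, so its average positive part is also at most $A$. Hence $f_i(m')\le e^{A/\eta}f_i(m)$ for all but $\eta n$ indices. By \eqref{e:off} and the strong law, some $i$ with $\xi_i\in\Gamma_L$ satisfies
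\[
s_i(m')\le e^{A/\eta}\{s_i(m)+n^{1/4}\}.
\]
Because $d\ge3$, \eqref{e:self} gives $s_i(m')/n^{1/4}\to\infty$, so that $s_i(m')\le2e^{A/\eta}s_i(m)$. By \eqref{e:self} again, $\prod_j(m_j'/m_j)$ is bounded. Each factor is at least one, so $m_j\ge c_0m_*$. The rate follows from \eqref{e:lil} and \eqref{e:master}.

Now let $C$ be absolutely continuous, so that $C(\Gamma_L)\to1$. Take $m\in\Mn$ along a subsequence with $m_j/m_*\to y_j\in[c_0,K]$, and put $m_j'=\lfloor3m_*/2\rfloor$. The local limit theorem for the binomial law gives
\[
s_i(m)\sim n^{-1}\prod_j\Big\{\frac{m_j}{2\pi U_{ij}(1-U_{ij})}\Big\}^{1/2}
\]
uniformly over $\xi_i\in\Gamma_L$, and likewise for $m'$. By \eqref{e:off}, the empirical law of $f_i(m')/f_i(m)$ converges to the point mass at $\prod_j\{3/(2y_j)\}^{1/2}$. The reciprocals of these ratios have bounded average by Lemma \ref{l:comp}, so the negative parts of their logarithms are uniformly integrable. With \eqref{e:prior2} we obtain
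\[
0\ge\liminf\{\Psi_n(m')-\Psi_n(m)\}\ge\sum_j\{\chi(3/2)-\chi(y_j)\},\qquad\chi(y)=\tfrac12\ln y-\tfrac13y.
\]
The unique maximizer of $\chi$ is $3/2$, so $y_j=3/2$ for all $j$.
\end{proof}

\subsection{Bivariate Cases}

When $d=2$, the contribution of an observation to its own likelihood no longer dominates. We have to compare values of $\ell_n$ at the scale $n^{-1/3}$.

\begin{theorem}\label{t:two}
Let $d=2$ and suppose that $C$ has a density $c$ that is positive and Lipschitz on $[0,1]^2$. There is a constant $B$ such that a.s., for large $n$, $\min(m_1,m_2)\ge n^{2/3}/\ln^Bn$ for all $m\in\Mn$. Consequently
\[
\En=O\big(\sqrt{\ln\ln n/n}\big)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Write $x\preceq y$ if $x\le y\ln^Bn$ for some constant $B$, a.s.\ for large $n$ and uniformly in all other arguments. Put $H=\int c\ln c$.

\emph{Step 1: the effect of ranking.} For a rectangle $I$ of area $|I|$, the empirical measure $P_n$ of $\xi_1,\ldots,\xi_n$ satisfies
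\begin{equation}\label{e:r0}
|P_n(I)-C(I)|\preceq\sqrt{|I|/n}+1/n.
\end{equation}
This follows from Bernstein's inequality for rectangles with corners in $n^{-1}\mathbb{Z}^2$, a union bound, and inner and outer approximation.

Let $I$ have side lengths $s_1,s_2\le s$. Applying the marginal empirical quantile functions of the $\xi_i$ to its corners gives a rectangle $I'$ with $\Cs_n(I)=P_n(I')+O(1/n)$. By \eqref{e:r0} for strips, the corners move by $\preceq n^{-1/2}$ and the $j$th side length changes by $\preceq\sqrt{s_j/n}+1/n$. Thus the areas differ by $\preceq\sqrt{s|I|/n}+1/n$. Since $c$ is Lipschitz, the same bound holds for $|C(I')-C(I)|$. Applying \eqref{e:r0} to $I'$ gives
\begin{equation}\label{e:r1}
|\Cs_n(I)-C(I)|\preceq\sqrt{|I|/n}+1/n.
\end{equation}
If $s\preceq n^{-1/3}$, then $I\triangle I'$ consists of boundedly many rectangles of area $\preceq n^{-5/6}$. Also $\av{1_I(U_i)}=\Cs_n(I)+O(1/n)$. Applying \eqref{e:r0} to these rectangles gives
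\begin{equation}\label{e:r2}
|\av{1_I(U_i)}-P_n(I)|\preceq n^{-11/12}\qquad\text{if }s\preceq n^{-1/3}.
\end{equation}

For a density bounded above and away from zero on the square, \cite[Theorem 1.1]{GS} and the Borel--Cantelli lemma give a.s.\ a map transporting $C$ to $P_n$ with displacement $O(n^{-1/2}\ln^{3/4}n)$. Composing it with $\xi_i\mapsto U_i$, we get a map $T$ transporting $C$ to the empirical measure of the $U_i$, with $|T(u)-u|\le\epsilon_n:=n^{-1/2}\ln n$.

\emph{Step 2: an upper bound.} We show that, for $m_1,m_2\le n$,
\begin{equation}\label{e:up}
\ell_n(m)-H\preceq n^{-1/2}+n^{-1}\max(m_1,m_2)^{3/4}\min(m_1,m_2)^{1/4}.
\end{equation}
For scalar $m\le n$ and $u$, put $h=h_m(u)$. By Bernstein's inequality, $\kappa_m(u,v)$ and $\partial_u\kappa_m(u,v)$ are $O(n^{-10})$ when $|v-u|>h^{-1}\ln^2n$. After being set to zero there, they have total variation in $v$ that is $\preceq h$ and $\preceq h^2$, respectively. The first bound follows from unimodality and Lemma \ref{l:ker}. The second follows from
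\[
b_{N,k}'(u)=\frac{k-Nu}{u(1-u)}\,b_{N,k}(u)=N\{b_{N-1,k-1}(u)-b_{N-1,k}(u)\},
\]
using the first form if $mu(1-u)\ge1$ and the second otherwise.

Now let $h_j=h_{m_j}(u_j)$. Up to a negligible error, $\partial_{u_1}\kappa_m(u,\cdot)$ is therefore a signed mixture, of total weight $\preceq h_1^2h_2$, of indicators of rectangles of area $\preceq(h_1h_2)^{-1}$. The function $\int\kappa_m(\cdot,v)c(v)\,dv$ has bounded gradient, because its Bernstein coefficients are cell averages of the Lipschitz function $c$. So \eqref{e:r1} gives
\begin{equation}\label{e:grad}
|\partial_1c^{\#}_{m,n}(u)|\preceq1+n^{-1/2}h_1^{3/2}h_2^{1/2}+n^{-1}h_1^2h_2.
\end{equation}
For $0<p\le2$ we have $\int_0^1h_{m_j}^p\preceq m_j^{p/2}$. Hence the integral of the right side of \eqref{e:grad} is $\preceq1+n^{-1/2}m_1^{3/4}m_2^{1/4}$. The symmetric bounds hold for $\partial_2$.

Let $\Omega=[2\epsilon_n,1-2\epsilon_n]^2$. Use $c^{\#}_{m,n}\le n^2$ outside $\Omega$, the inequality $\ln y\le y-1$ on $\Omega$, and $\int_\Omega c^{\#}_{m,n}\le1=\int_\Omega c+O(\epsilon_n)$. This gives
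\[
\ell_n(m)-H=\int\ln\frac{c^{\#}_{m,n}(T(u))}{c(u)}\,c(u)\,du
\le\int_\Omega\{c^{\#}_{m,n}(T(u))-c^{\#}_{m,n}(u)\}\,du+O(\epsilon_n\ln n).
\]
On the segment from $u\in\Omega$ to $T(u)$, each $h_j$ is at most twice its value at $u$. Thus \eqref{e:grad} proves \eqref{e:up}.

\emph{Step 3: an entropy lower bound.} Let $N=\lfloor\lambda\rfloor$, $M=2N+1$ and $m^\circ=(N+1,N+1)$. The classical degree elevation formula reads
\[
(N+1)\,b_{N,k}=M\sum_{t=0}^{2N}\omega_k(t)\,b_{2N,t},\qquad
\omega_k(t)=\frac{N+1}M\binom Nk\binom N{t-k}\Big/\binom{2N}t.
\]
Here $\omega_k$ is the law of $k+Binomial(N,Y)$, where $Y$ is the $(k+1)$th order statistic of $N+1$ uniform variables. For $z\in\{0,\ldots,2N\}^2$ put
\[
b_z(u)=\prod_{j=1}^2b_{2N,z_j}(u_j),\qquad p_z=\av{b_z(U_i)},\qquad
q_z=\int\prod_{j=1}^2\omega_{\lfloor(N+1)v_j\rfloor}(z_j)\,d\Cs_n(v).
\]
Then $p$ and $q$ are probability vectors, and $f_i(m^\circ)=M^2\sum_zq_zb_z(U_i)$. Also $f_i(m^\circ)\ge1/n$ by Lemma \ref{l:comp}. Since $\sum_zb_z=1$, Jensen's inequality gives
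\[
\ell_n(m^\circ)\ge\sum_zp_z\ln\{M^2(q_z+n^{-4})\}-1/n.
\]
Apply the inequality $y\ln y-y+1\le A(1+\ln^+y)(\sqrt y-1)^2$ to $y=p_z/(q_z+n^{-4})\le n^4$. Writing $\mathcal H^2(p,q)=\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$, we obtain
\begin{equation}\label{e:jen}
\ell_n(m^\circ)\ge\sum_zp_z\ln(M^2p_z)-A\,\mathcal H^2(p,q)\ln n-O(1/n).
\end{equation}

We claim that $\mathcal H^2(p,q)\preceq1/N$. Let $|k-Nu|\le2$ and $\sigma^2=Nu(1-u)$, and suppose first that $\sigma\ge\ln^4n$. For integers $Nu+y$ with $|y|\le2\sigma\ln n$, Stirling's formula gives
\[
b_{N,Nu+y}(u)=(2\pi\sigma^2)^{-1/2}e^{-y^2/(2\sigma^2)}\{1+O(\sigma^{-1}\ln^3n)\},
\]
and similarly for degree $2N$. Hence, for $|t-2Nu|\le\sigma\ln n$,
\[
\frac{\omega_k(t)}{b_{2N,t}(u)}=\frac{N+1}M\,\frac{b_{N,k}(u)\,b_{N,t-k}(u)}{b_{2N,t}(u)^2}=1+O(\sigma^{-1}\ln^3n).
\]
Both laws give mass $O(n^{-10})$ to the remaining $t$, by Bernstein's inequality. For $\omega_k$, apply it first to $Y$, whose tails are binomial tails, and then conditionally on $Y$. Therefore $\mathcal H^2(b_{2N,\cdot}(u),\omega_k)\preceq\sigma^{-2}$. This bound is trivial when $\sigma<\ln^4n$. Now $\mathcal H^2$ is jointly convex and subadditive over products, and $|\lfloor(N+1)v_j\rfloor-NU_{ij}|\le2$ for $v\in Q_i$. Thus
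\[
\mathcal H^2(p,q)\preceq\sum_{j=1}^2\av{\frac1{NU_{ij}(1-U_{ij})}}\preceq\frac1N.
\]

\emph{Step 4: sampling noise raises the entropy.} Put $\bar p_z=\int b_z\,dC$. Then $M^2\bar p_z=Ec(Y_z)$, where $Y_z$ has the product beta density $M^2b_z$. These $M^2$ densities average to one, and $\operatorname{Var}c(Y_z)=O(1/N)$. Taylor's formula for $y\ln y$ gives $\sum_z\bar p_z\ln(M^2\bar p_z)=H+O(1/N)$.

Coupling consecutive uniform order statistics shows that the values of $Ec(Y_z)$ at neighboring $z$ differ by $O(1/N)$. So $g=\sum_zb_z\ln(M^2\bar p_z)$ has bounded gradient, and $\av{g(U_i)}=\int g\,dC+O(\epsilon_n)=H+O(\epsilon_n)$. By Pinsker's inequality,
\begin{equation}\label{e:pin}
\sum_zp_z\ln(M^2p_z)=\av{g(U_i)}+\sum_zp_z\ln\frac{p_z}{\bar p_z}
\ge H+\frac12\Big(\sum_z|p_z-\bar p_z|\Big)^2-O(\epsilon_n).
\end{equation}

Let $\tilde p_z=\av{b_z(\xi_i)}$, and let $\sum'$ denote summation over $z\in[N/2,3N/2]^2$. For these $z$, the function $b_z$ is a product of unimodal functions, has maximum $O(1/N)$, and is $O(n^{-10})$ outside a square of side $\preceq n^{-1/3}$. So \eqref{e:r2} gives
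\[
{\sum}'|p_z-\tilde p_z|\preceq N^2\,N^{-1}n^{-11/12}\le n^{-1/4}.
\]
Moreover, $\operatorname{Var}b_z(\xi_1)\asymp N^{-3}$ and $\max b_z^2=o(nN^{-3})$. The fourth moment of $\tilde p_z-\bar p_z$ is thus at most a constant times its squared variance. By H\"older's inequality, $E|\tilde p_z-\bar p_z|\asymp(nN^3)^{-1/2}$. Hence $\sum'|\tilde p_z-\bar p_z|$ has mean of exact order $n^{-1/6}$. Changing one observation changes this sum by at most $2/n$, so by McDiarmid's inequality it deviates from its mean by $\preceq n^{-1/2}$. Together with \eqref{e:jen} and \eqref{e:pin}, this gives a constant $c_1>0$ such that a.s., for large $n$,
\begin{equation}\label{e:low}
\ell_n(m^\circ)\ge H+c_1n^{-1/3}.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{e:prior}, $-\ln\pi_n(N+1)=O(\ln n)$, and $-\ln\pi_n(k+1)\ge k$ for $k\ge e^2\lambda$. Let $m\in\Mn$ and $\Lambda=\max(\lambda,m_1,m_2)$. From $\Psi_n(m)\ge\Psi_n(m^\circ)-n^{-1/2}$ and \eqref{e:low} we get $n\{\ell_n(m)-H\}\ge c_2\Lambda$ for a constant $c_2>0$. Then \eqref{e:up} gives
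\[
\Lambda\preceq n^{1/2}+\Lambda^{3/4}\min(m_1,m_2)^{1/4}.
\]
Since $\Lambda\ge n^{2/3}$, it follows that $\Lambda\preceq\min(m_1,m_2)$, which is the first assertion. The partial derivatives of $C$ are Lipschitz, so $\beta_j(k)=O(1/k)$. The rate follows from \eqref{e:lil} and \eqref{e:master}.
\end{proof}

\subsection{Weak Convergence and Multivariate Dependence Measures}

Suppose that each $\partial_jC$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. Segers \cite[Proposition 3.1]{Segers} shows that the empirical copula process then converges weakly in $\ell^\infty([0,1]^d)$ to the continuous Gaussian process
\[
\mathbb G_C(u)=\mathbb B_C(u)-\sum_j\partial_jC(u)\,\mathbb B_C(1,\ldots,1,u_j,1,\ldots,1),
\]
where $\mathbb B_C$ is a $C$-Brownian bridge. The same holds for $\mathbb G_n=\sqrt n(\Cs_n-C)$, because $\Cs_n$ is within $O(1/n)$ of the empirical copula.

\begin{corollary}\label{c:clt}
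Assume either that $C$ is as in Theorem \ref{t:two}, or that $d\ge3$, $C$ is not singular, the above continuity condition holds, and $\beta_j(k)=o((k\ln k)^{-1/2})$ for all $j$. Then $\sqrt n\|\Cs_{\hat m,n}-\Cs_n\|\to0$ in probability, and $\sqrt n(\Cs_{\hat m,n}-C)$ converges weakly to $\mathbb G_C$ in $\ell^\infty([0,1]^d)$.
\end{corollary}

\begin{proof}
We follow \cite[Proposition 3.1]{SST}. By Chebyshev's inequality, for all $m$ and $\delta>0$,
\[
\sqrt n\|\Cs_{m,n}-\Cs_n\|\le\sup_{|u-v|_\infty\le\delta}|\mathbb G_n(u)-\mathbb G_n(v)|+\frac{d\,\|\mathbb G_n\|}{2\delta^2\min_jm_j}+\sqrt n\sum_j\beta_j(m_j).
\]
At $m=\hat m$, the last two terms tend to zero in probability by Theorems \ref{t:high} and \ref{t:two}. Now let $\delta\to0$ and use the asymptotic equicontinuity of $\mathbb G_n$.
\end{proof}

The condition on $\beta_j$ holds if $\partial_jC$ is H\"older continuous with any positive exponent. It also holds if $|\partial_j^2C(u)|\le L/\{u_j(1-u_j)\}$. Indeed, the first-order Taylor remainder at $t$ is then at most $LD(t,u_j)\le L(t-u_j)^2/\{u_j(1-u_j)\}$, with $D$ as in Lemma \ref{l:ker}, so that $\beta_j(k)\le L/k$. This covers all nondegenerate Gaussian copulas with $d\ge3$. Theorem \ref{t:two} covers, for example, the bivariate Frank copulas.

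The multivariate versions of Spearman's rho and Kendall's tau used in \cite{LG} are affine functions of $\int C(u)\,du$ and $\int C\,dC$. Both are continuous under uniform convergence of copulas. By Theorem \ref{t:cons}, their closed-form ECBC estimates are strongly consistent for every copula. Under the conditions of Corollary \ref{c:clt}, the estimate of Spearman's rho is also asymptotically normal.

\section{Illustrations}\label{s:ill}

\subsection{Comparison of the Prior and Posterior Rates}

Let $d\ge3$, $\tau(u)=\min(u,1-u)$ and $C_0(u)=\{u_1u_2+\tau(u_1)\tau(u_2)\}u_3\cdots u_d$. This is a copula whose density takes the values $0$ and $2$.

\begin{proposition}\label{p:sharp}
For every copula, the prior expectation of $\|\Cs_{m,n}-C\|$ is $O(n^{-1/6}/\ln n)$ a.s. For $C=C_0$ it is of exactly this order, and
\[
\liminf_{n\to\infty}\sqrt{n/\ln n}\,\|\Cs_{\hat m,n}-C_0\|\ge(3\pi)^{-1/2}\quad\text{a.s.}
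\]
\end{proposition}

\begin{proof}
By \eqref{e:lil} we may replace $\Cs_{m,n}$ by $B_mC$ throughout. Jensen's inequality gives
\[
(1+n^{\alpha_j})^{-1/2}\le E(m_j^{-1/2}\mid\alpha_j)\le n^{-\alpha_j/2},
\]
the upper bound being that of \cite[Lemma 1]{LG}. Integration over $\alpha_j$ yields $Em_j^{-1/2}\asymp n^{-1/6}/\ln n$, which proves the first claim. At $u=(\frac12,\frac12,1,\ldots,1)$ we have
\[
C_0(u)-B_mC_0(u)=\frac{e_1+e_2}2-e_1e_2\ge\frac{e_1}2,\qquad
e_j=E\Big|\frac{Binomial(m_j,1/2)}{m_j}-\frac12\Big|\sim(2\pi m_j)^{-1/2}.
\]
Taking the prior expectation proves the second claim. Substituting $\hat m_j\sim3n/(2\ln n)$ proves the third.
\end{proof}

\subsection{The Degrees in the Portfolio Application}

The proof of Theorem \ref{t:high} suggests a finite-sample approximation, which we offer only as a heuristic. Replace $\ell_n(m)$ by $\frac12\sum_j\ln m_j$ plus a constant, and replace $\pi_n$ by the $Poisson(\lambda)$ law. The first-order condition for each degree becomes
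\[
m_j\ln(m_j/n^{2/3})=n/2,
\]
whose root is asymptotic to $3n/(2\ln n)$. For the ten stocks analyzed in \cite{LG}, $n=501$ and the root is about $209.1$. The ten posterior modes reported there all lie between $206$ and $211$.

\section{Concluding Remarks}\label{s:conc}

We have shown that the ECBC with posterior degrees is consistent for every copula, and we have given rates and a Gaussian limit under further conditions. In dimension three and above, the posterior degrees lie far outside the range favored by the prior, because each observation enters its own likelihood. This produces a nearly parametric rate. It also means that, for copulas with a density, the selected degrees do not depend on the data to first order.

Our results concern the exact posterior and do not address MCMC error. For singular copulas, and for bivariate copulas outside the class of Theorem \ref{t:two}, we have proved consistency but no rate. Bivariate densities that are unbounded at the corners are a natural next case.

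\end{document}
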